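\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Proof of Exact Recovery for ShapeFit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, elementary proof that the convex program ShapeFit exactly recovers $n$ Gaussian locations in $\R^3$ from adversarially corrupted pairwise directions observed on a random graph $G(n,p)$. The proof uses the formula for the area of a parallelogram, one double count, and standard tail bounds. It also strengthens the theorem. The number of corrupted observations allowed at each location grows from order $np^5/\log^3 n$ to order $np/\sqrt{\log n}$, and $p$ may be as small as a constant times $(\log n/n)^{1/3}$. An example shows that the new corruption bound is optimal for ShapeFit up to a constant factor.
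\end{abstract}

\section{Introduction}

A global structure-from-motion pipeline matches features between images, estimates relative poses from the matches, places all cameras in a common frame, and refines the result. Once rotations are known, the third stage is the \emph{location recovery} problem: find a set of points from the directions between some pairs of them. False matches can make some of these directions completely wrong, and repeated structures in the scene can make the errors agree with each other. It is therefore natural to ask for guarantees that hold when an adversary chooses the errors.

The main theorem of Goldstein, Hand, Lee, Voroninski, and Soatto \cite[Theorem~1]{GHLVS} is such a guarantee for the convex program ShapeFit. Its proof, due to Hand, Lee, and Voroninski \cite{HLV}, is long. The purpose of this paper is to give a short and self-contained one.

\subsection{Related work and contributions}

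Robust methods for location recovery include outlier filters \cite{WS,SL} and the convex programs Least Unsquared Deviations (LUD) \cite{OS} and ShapeFit \cite{HLV,GHLVS}.

The analysis of ShapeFit in \cite{HLV} splits the motion of each edge into a rotation and a stretch. Rotations are transferred from corrupted to uncorrupted edges through families of triangles with ``well-distributed'' apexes. Stretches are converted into rotations through tetrahedra, by a case analysis that depends on the scale constraint of the program. Further probabilistic estimates establish well-distributedness and control nearly collinear triples. The same strategy is carried out for bipartite graphs in high dimension in \cite{HLV2}. Lerman, Shi, and Zhang \cite{LSZ} adapt it to LUD, for which they allow order $np^{7/3}/\log^{9/2}n$ corruptions per location.

More recent guarantees concern other algorithms, based on the consistency of triangles. Li, Shi, and Lerman \cite{LSL} separate clean from corrupted edges by iterative reweighting over well-shaped triangles, and report a tolerance of order $np/\sqrt{\log n}$ when edges are corrupted independently. Chen, Wang, and Shi \cite{CWS} repair directions in a non-adversarial model. Neither result addresses the minimizer of ShapeFit, and we know of no proof of the ShapeFit theorem other than that of \cite{HLV}.

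Several of our ingredients are borrowed. From \cite{HLV} we take the separation into deterministic and probabilistic parts, the use of degree and codegree bounds, the edgewise lower bound on the objective, and the idea of summing a local inequality over small subgraphs. Normalizing a perturbation without reference to the corrupted directions appears, for LUD, in \cite{LSZ}. Fixing one edge and triangulating from it is classical in parallel rigidity (see \cite{OS} and its references), and our double count resembles the path method for Poincar\'e inequalities \cite{DS}.

\textbf{Summary of contributions.} We replace the propagation arguments of \cite{HLV} by one rigidity inequality (Lemma~\ref{lem:rigid}), which bounds the displacements of \emph{vertices} and does not involve the corruptions. Stretches need no separate treatment. The tetrahedra, the case analysis, and the estimates on well-distributedness and collinearity are no longer needed. The entire proof is Sect.~\ref{sec:proof}. Section~\ref{sec:sharp}, which the proof does not use, shows that the resulting corruption bound has the optimal order.

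\subsection{Problem formulation}

Let $T=(t_1,\dots,t_n)$ be distinct points of $\R^3$ with mean $\bar t$, and let $G=([n],E)$ be a graph. Each edge $ij$ carries a unit vector $v_{ij}=-v_{ji}$. The edges are partitioned into good and bad ones, $E=E_g\sqcup E_b$, with
\[
v_{ij}=\frac{t_i-t_j}{\|t_i-t_j\|}\quad\text{for }ij\in E_g,
\qquad v_{ij}\text{ arbitrary}\quad\text{for }ij\in E_b .
\]
Here $\|\cdot\|$ is the Euclidean norm. We write $\deg_b(i)$ for the number of bad edges at $i$. The task is to find $T$, up to translation and positive scale, without knowing the partition.

For $X=(x_1,\dots,x_n)\in(\R^3)^n$ put $x_{ij}=x_i-x_j$ and
\[
\|X\|_1=\sum_{i=1}^n\|x_i\|,\qquad
R(X)=\sum_{ij\in E}\|P_{v_{ij}^\perp}x_{ij}\|,\qquad
L(X)=\sum_{ij\in E}\langle x_{ij},v_{ij}\rangle ,
\]
where $P_{v^\perp}$ is the orthogonal projection onto $v^\perp$ and each edge is counted once. ShapeFit is the program
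\begin{equation}\label{eq:shapefit}
\min_X\ R(X)\qquad\text{subject to}\qquad L(X)=1,\quad \sum_{i=1}^n x_i=0 .
\end{equation}

\subsection{Theoretical guarantees and practical implications}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that the following holds for all sufficiently large $n$. Let
\[
C_0\Bigl(\frac{\log n}{n}\Bigr)^{1/3}\le p\le 1,
\qquad \gamma=\frac{c_0\,p}{\sqrt{\log n}} .
\]
Draw $G$ from $G(n,p)$ and, independently, draw $t_1,\dots,t_n$ i.i.d.\ from $\mathcal N(0,I_{3\times3})$. With probability at least $1-n^{-4}$, for every $E_b\subseteq E$ with $\max_i\deg_b(i)\le\gamma n$ and every choice of directions on $E_b$, the program \eqref{eq:shapefit} has a unique minimizer, and it equals $\bigl(\alpha(t_i-\bar t)\bigr)_{i\in[n]}$ for some $\alpha>0$.
\end{theorem}

Theorem~1 of \cite{GHLVS} asserts the same conclusion, with the same probability, for $p=\Omega(n^{-1/5}\log^{3/5}n)$ and a level $\gamma$ of order $p^5/\log^3n$. It follows from Theorem~\ref{thm:main} whatever the implied constants, because
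\[
(\log n/n)^{1/3}=o\bigl(n^{-1/5}\log^{3/5}n\bigr)
\quad\text{and}\quad
p^5/\log^3 n=o\bigl(p/\sqrt{\log n}\bigr).
\]

Each camera takes part in about $np$ observations. The fraction of these that may be corrupted is thus of order $1/\sqrt{\log n}$, independently of $p$. Our constants are chosen for ease of verification and do not predict performance at realistic sizes.

\subsection{Proof outline of Theorem 1}

Write a competitor $X$ as a scaled and translated copy of $T$ plus a residual $H$, so that $x_i=st_i+w+h_i$. We show that $s$ and $w$ can be chosen so that the cost of $X$, measured against the \emph{true} directions on \emph{all} edges, is at least a constant times $np\|H\|_1/\sqrt{\log n}$. To do so, we fit $s$ and $w$ to a single edge $ab$, and reach each vertex $i$ through a common neighbor $k$ of $a$, $b$, and $i$. Taking $t_a,t_b,t_k$ from five fixed balls keeps the geometry nondegenerate, and averaging over the choices spreads the load evenly over the edges.

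The corruptions enter only afterwards. Since each vertex meets at most $\gamma n$ bad edges, they lower this cost by $O(\gamma n\|H\|_1)$. The scale $s$ may differ from the one imposed by the constraint $L=1$, but $R(T)$ is small, so this also saves only $O(\gamma n\|H\|_1)$. For $\gamma$ as in the theorem, the cost exceeds the savings unless $H=0$.

\section{Proof of Exact Recovery}\label{sec:proof}

\subsection{Two Deterministic Conditions}

Let $B_1,\dots,B_5$ be the unit balls centered at $5e_1,-5e_1,5e_2,-5e_2,5e_3$, respectively. Call a line \emph{near} a ball if it passes within distance $2$ of its center. Then
\begin{equation}\label{eq:balls}
\text{no line is near three of the balls.}
\end{equation}
Indeed, of three points on a line one lies between the other two, so a line near three balls would put one center within distance $4$ of the segment joining two others. But any three centers form a triangle whose altitudes are at least $5$.

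Let $V_m=\{i:t_i\in B_m\}$. For $S\subseteq[n]$, let $N(S)$ be the set of vertices adjacent to every vertex of $S$, with $N(\emptyset)=[n]$. We use the following conditions, with parameters $c,p\in(0,1]$ and $D\ge1$.
\begin{itemize}
\item[(A)] The $t_i$ are distinct, $\|t_{ij}\|\le D$ for all $i,j$, and $\|T\|_1\le 3n$.
\item[(B)] For every $S\subseteq[n]$ with $|S|\le3$ and every $m\in[5]$,
\[
|N(S)\cap V_m|\ge c\,np^{|S|}\qquad\text{and}\qquad |N(S)|\le 2np^{|S|}.
\]
\end{itemize}
A \emph{baseline} is an edge $ab$ with $a\in V_1$ and $b\in V_2$. By (B) there are at least $cn\cdot cnp=c^2n^2p$ baselines.

\subsection{The Rigidity Inequality}

Given $X$, define
\[
\eta_{ij}=\eta_{ji}=\|P_{t_{ij}^\perp}x_{ij}\| .
\]
If $x_i=st_i+w+h_i$ for all $i$, then also $\eta_{ij}=\|P_{t_{ij}^\perp}h_{ij}\|$.

\begin{lemma}\label{lem:rigid}
Assume \textup{(A)} and \textup{(B)}, and let $\kappa=c^3/(384D)$. Every $X$ can be written as $x_i=st_i+w+h_i$, with $s\in\R$ and $w\in\R^3$, in such a way that
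\[
\sum_{ij\in E}\eta_{ij}\ \ge\ \kappa\,np\,\|H\|_1 .
\]
\end{lemma}

\begin{proof}
Fix a baseline $ab$. Take $s=\langle x_{ab},t_{ab}\rangle/\|t_{ab}\|^2$ and $w=x_a-st_a$. The resulting residual $H=H^{ab}$ has $h_a=0$ and $\|h_b\|=\eta_{ab}$.

Let $\ell_i$ be the line through $t_i$ in the direction $h_i$, or any line through $t_i$ if $h_i=0$. For $j\ne i$, computing the area of the parallelogram spanned by $h_i$ and $t_{ij}$ in two ways gives
\[
\|h_i\|\,\dist(t_j,\ell_i)=\|t_{ij}\|\,\|P_{t_{ij}^\perp}h_i\| .
\]
A line that is not near $B_m$ has distance at least $1$ from every point of $B_m$. Writing $h_i=h_{ij}+h_j$ on the right, we obtain
\begin{equation}\label{eq:step}
\|h_i\|\le\|t_{ij}\|\,\bigl(\eta_{ij}+\|h_j\|\bigr)
\qquad\text{if $j\in V_m$ and $\ell_i$ is not near $B_m$.}
\end{equation}

Now fix any vertex $i$. By \eqref{eq:balls}, there is $m\in\{3,4,5\}$ such that $\ell_i$ is not near $B_m$. By (B), there are at least $cnp^3$ vertices $k\in N(\{a,b,i\})\cap V_m$; this includes the case $i\in\{a,b\}$, as $p^2\ge p^3$. For each such $k$, \eqref{eq:step} gives
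\[
\|h_i\|\le D\,(\eta_{ki}+\|h_k\|).
\]
The line $\ell_k$ meets $B_m$, so by \eqref{eq:balls} it is not near both $B_1$ and $B_2$. Hence \eqref{eq:step} applies to one of the pairs $(k,a)$ and $(k,b)$. Any two points of the balls are within distance $12$, so
\[
\|h_k\|\le 12\,(\eta_{ab}+\eta_{ak}+\eta_{bk}).
\]
Combining the last two bounds,
\[
\|h_i\|\le 12D\,(\eta_{ab}+\eta_{ak}+\eta_{bk}+\eta_{ki}).
\]
Sum this over the vertices $k$ above, then over $i$, then over all baselines. With $Q$ the set of all $(a,b,k,i)\in[n]^4$ such that $ab,ak,bk,ki\in E$, we get
\begin{equation}\label{eq:count}
cnp^3\sum_{\text{baselines }ab}\|H^{ab}\|_1
\ \le\ 12D\sum_{Q}(\eta_{ab}+\eta_{ak}+\eta_{bk}+\eta_{ki}).
\end{equation}

Prescribe one of the four edges of a quadruple in $Q$, with its orientation. If it is a side of the triangle $abk$, then (B) leaves at most $2np^2$ choices for the third vertex and then $2np$ for $i$. If it is $ki$, there are at most $2np$ choices for $a$ and then $2np^2$ for $b$. With four positions and two orientations, each edge therefore occurs at most $32n^2p^3$ times in the sum over $Q$. Since there are at least $c^2n^2p$ baselines, \eqref{eq:count} yields
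\[
c^3n^3p^4\min_{ab}\|H^{ab}\|_1\ \le\ 384D\,n^2p^3\sum_{ij\in E}\eta_{ij}.
\]
A baseline attaining the minimum gives the required decomposition. \qed
\end{proof}

\subsection{From Rigidity to Recovery}

\begin{lemma}\label{lem:recover}
Assume \textup{(A)} and \textup{(B)}, and suppose that $\max_i\deg_b(i)\le\gamma n$ with $\gamma\le c^2\kappa p/4$. Then $L(T)>0$, and the unique minimizer of \eqref{eq:shapefit} is $X^*=\bigl(\alpha(t_i-\bar t)\bigr)_{i\in[n]}$ with $\alpha=1/L(T)$.
\end{lemma}

\begin{proof}
For any $Y$, the inequality $\|y_{ij}\|\le\|y_i\|+\|y_j\|$ and the degree bounds give
\begin{equation}\label{eq:degree}
\sum_{ij\in E_b}\|y_{ij}\|\le\gamma n\|Y\|_1,
\qquad |L(Y)|\le 2np\|Y\|_1 .
\end{equation}
In particular, $R(T)\le\sum_{E_b}\|t_{ij}\|\le3\gamma n^2$. Every baseline has length at least $8$, and $\gamma\le c^2p/3$, so
\begin{equation}\label{eq:L}
L(T)\ge\sum_{ij\in E}\|t_{ij}\|-2\sum_{ij\in E_b}\|t_{ij}\|
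\ge 8c^2n^2p-6\gamma n^2\ge 6c^2n^2p .
\end{equation}
Thus $\alpha>0$, the point $X^*$ is feasible, and $R(X^*)=\alpha R(T)\le\gamma/(2c^2p)$.

Let $X$ be feasible, and write $x_i=st_i+w+h_i$ as in Lemma~\ref{lem:rigid}. From $1=L(X)=s/\alpha+L(H)$ and \eqref{eq:degree},
\begin{equation}\label{eq:scale}
sR(T)=\bigl(1-L(H)\bigr)R(X^*)\ \ge\ R(X^*)-\frac{\gamma n}{c^2}\|H\|_1 .
\end{equation}
A good edge contributes $\eta_{ij}$ to $R(X)$ and nothing to $R(T)$. On a bad edge, the triangle inequality and $\eta_{ij}\le\|h_{ij}\|$ give
\[
\|P_{v_{ij}^\perp}x_{ij}\|\ \ge\ s\|P_{v_{ij}^\perp}t_{ij}\|+\eta_{ij}-2\|h_{ij}\| .
\]
Summing over all edges, and then using \eqref{eq:scale}, Lemma~\ref{lem:rigid}, and \eqref{eq:degree},
\begin{align*}
R(X)&\ge sR(T)+\sum_{ij\in E}\eta_{ij}-2\sum_{ij\in E_b}\|h_{ij}\|\\
&\ge R(X^*)+\Bigl(\kappa p-\frac{\gamma}{c^2}-2\gamma\Bigr)n\|H\|_1
\ \ge\ R(X^*)+\frac{\kappa np}{4}\|H\|_1 .
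\end{align*}
Hence $R(X)>R(X^*)$ unless $H=0$. If $H=0$, the two constraints force $s=\alpha$ and $w=-\alpha\bar t$, that is, $X=X^*$. \qed
\end{proof}

\subsection{The Random Model}

By symmetry the five balls have the same standard Gaussian measure $\mu>0$, which is an absolute constant.

\begin{lemma}\label{lem:random}
Draw $G$ and $T$ as in Theorem~\ref{thm:main}, with $np^3\ge128\mu^{-1}\log n$ and $n$ sufficiently large. With probability at least $1-n^{-4}$, conditions \textup{(A)} and \textup{(B)} hold with $c=\mu/4$ and $D=10\sqrt{\log n}$.
\end{lemma}

\begin{proof}
The points are distinct almost surely. Since $\mathbb E\,e^{\|t_i\|^2/4}=2^{3/2}<3$, Markov's inequality shows that
\begin{equation}\label{eq:norms}
\max_i\|t_i\|\le5\sqrt{\log n}\qquad\text{and}\qquad\sum_i\|t_i\|^2\le9n,
\end{equation}
except with probability at most $3n\cdot n^{-25/4}+3^ne^{-9n/4}\le3n^{-5}+e^{-n}$. By the triangle and Cauchy--Schwarz inequalities, \eqref{eq:norms} implies (A).

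For (B) we use the Chernoff bounds \cite[Theorems 4.4 and 4.5]{MU}: a binomial variable $Z$ with mean $\lambda$ satisfies $\mathbb P(Z\le\lambda/2)\le e^{-\lambda/8}$ and $\mathbb P(Z\ge2\lambda)\le e^{-\lambda/3}$. For a fixed $S$, the counts $|N(S)\cap V_m|$ and $|N(S)|$ are binomial, with $n-|S|\ge n/2$ trials and success probabilities $\mu p^{|S|}$ and $p^{|S|}$. So each of the at most $6n^3$ inequalities in (B) fails with probability at most $e^{-\mu np^3/16}\le n^{-8}$. The total failure probability is at most $9n^{-5}+e^{-n}\le n^{-4}$. \qed
\end{proof}

Conditions (A) and (B) involve only $G$ and $T$. When they hold, Lemma~\ref{lem:recover} therefore applies to all admissible corruptions at once. This proves Theorem~\ref{thm:main}, with $C_0=(128/\mu)^{1/3}$ and $c_0=(\mu/4)^5/15360$. \qed

\section{Sharpness of the Corruption Bound}\label{sec:sharp}

The factor $\sqrt{\log n}$ entered the proof through the diameter $D$. It cannot be removed, because an adversary can attack the outermost camera.

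\begin{proposition}
Let $p$, $G$, and $T$ be as in Theorem~\ref{thm:main}. With probability $1-o(1)$, there is a corruption with $\max_i\deg_b(i)\le14np/\sqrt{\log n}$ for which no minimizer of \eqref{eq:shapefit} is a scaled and translated copy of $T$.
\end{proposition}

\begin{proof}
Let $t_q$ be the location of largest norm, and let $\sigma=\sum_{j\in N(\{q\})}\|t_j\|$. Looking at two coordinates shows that $\mathbb P(\|t_i\|^2\ge\log n)\ge n^{-1/2}$. Hence $\|t_q\|\ge\sqrt{\log n}$ with probability at least $1-e^{-\sqrt n}$. Conditionally on locations satisfying \eqref{eq:norms}, $\sigma$ has mean at most $3np$ and variance at most $9np$, so $\sigma\le4np$ with probability $1-o(1)$ by Chebyshev's inequality. Assume these two events, as well as \eqref{eq:norms}, (A), and (B), and let $n$ be large.

There are at least $cnp$ edges at $q$. Corrupt $\lceil13np/\sqrt{\log n}\,\rceil$ of them by choosing $v_{qj}$ orthogonal to $t_q$. Each contributes at least $\|t_q\|-\|t_j\|$ to $R(T)$, so $R(T)\ge13np-\sigma\ge9np$. The bound \eqref{eq:L} still holds, since $14p/\sqrt{\log n}\le c^2p/3$. The only feasible copy of $T$ thus has objective $R(T)/L(T)\ge 9np/L(T)$.

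Let $Y$ be obtained from $T$ by moving $t_q$ to the origin. Only edges at $q$ contribute to $R(Y)$, so $R(Y)\le\sigma\le4np$. By \eqref{eq:degree}, \eqref{eq:L}, and \eqref{eq:norms},
\[
L(Y)\ge L(T)-10np\sqrt{\log n}\ge L(T)/2 .
\]
Centering $Y$ and dividing by $L(Y)$ gives a feasible point with objective at most $8np/L(T)$, which is smaller. \qed
\end{proof}

\section{Conclusion}

Exact recovery by ShapeFit follows from a single rigidity inequality for the uncorrupted graph, together with degree bounds. The argument proves the main theorem of \cite{GHLVS} in a stronger form. For $p\ge C_0(\log n/n)^{1/3}$, it shows that the number of adversarial corruptions per location that ShapeFit tolerates in this model is of order exactly $np/\sqrt{\log n}$.

\end{document}
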